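# Exact Optimal Risk and a Phase Transition for Groupwise Envelope Models with Many Responses

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** We study the groupwise envelope model with normal errors when the number of responses is a fixed fraction, less than one, of the sample size. The numbers of groups and predictors and the envelope dimension are fixed. The immaterial covariance matrices have arbitrary limiting spectra, bounded away from zero and infinity, and uniformly random orientations. They may be common to the groups, or distinct if every group has more observations than responses. We determine the exact limit of the smallest risk that any estimator of the regression coefficients can attain. A projection onto a sample Krylov space attains it in polynomial time without knowledge of any parameter. When no sample eigenvector reveals the envelope, the optimal risk has a phase transition at an explicit threshold. Below it, as the association weakens, no estimator improves on zero in relative risk. Above it, pooling the groups recovers a fixed fraction of an arbitrarily weak association.

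**KEY WORDS:** Envelope model; Free probability; Krylov space; Phase transition; Reducing subspace.

## 1. Introduction

Imaging genetic studies look for small effects on many correlated measurements. The data analyzed by Park, Su and Zhu (2017) contain 93 brain volumes for 441 men and 304 women. Their model for $L$ groups is

$$Y_l=X_l\beta_l^T+E_l,\qquad l=1,\dots,L, \tag{1}$$

where $Y_l$ is $n_l\times r$, $X_l$ is $n_l\times p$, and the rows of $E_l$ have covariance $\Sigma_l$. One subspace, the groupwise envelope, contains the columns of every $\beta_l$ and reduces every $\Sigma_l$. With $r$ fixed, they derived the asymptotic variance of the likelihood estimator and showed that pooling the groups lowers it.

When $r$ is proportional to $n=\sum_l n_l$, sample eigenvectors are unreliable. If the material variances lie among the immaterial ones, every sample eigenvector can be nearly orthogonal to the envelope. How much is the envelope structure then worth, and can the groups together find what none finds alone?

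The aim of this paper is to answer these questions exactly, for normal errors, fixed $L$, $p$ and envelope dimension, and randomly oriented immaterial covariances. There are three contributions. First, we compute the limiting optimal risk over all estimators. The key fact is that the score of the likelihood, after the high-dimensional nuisance covariances are integrated out, is asymptotically *linear* in the envelope basis. Second, we give an adaptive estimator that attains this risk and needs no Grassmann optimization. Third, we show that the benefit of pooling has a sharp threshold when the association is weak.

The envelope model is due to Cook, Li and Chiaromonte (2010), and its connection with Krylov spaces to Cook, Helland and Su (2013). Kwon and Zou (2023) obtained proportional limits for particular envelope estimators with $p/n$ fixed and $r$ bounded. Osumi, Okazaki and Kawano (2026) developed a groupwise predictor envelope. Ledoit and Péché (2011) found how a population eigenvector spreads over the sample eigenvectors, and Monasson and Villamaina (2015) argued that this spread is informative. Optimal procedures for spiked matrices have been studied with known noise covariances (Zhang and Mondelli, 2024), with a rotationally invariant noise law (Barbier et al., 2022), and with several views (Yang, Sen and Lu, 2026). Here the signal is instead a reducing subspace of several unknown covariance matrices, and it may lie inside all of their spectra. To our knowledge, neither the optimal risk nor the threshold was known for this problem.

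Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Methods

### 2.1 A Review of the Groupwise Envelope

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. For symmetric $C$, the operator $A\otimes C$ maps an $r\times u$ matrix $X$ to $AXC$. The positive and negative parts of a symmetric operator are $T^+$ and $T^-$, so $T=T^+-T^-$.

Let $\Gamma\in\mathbb R^{r\times u}$ be an orthonormal basis of the envelope and let $\Gamma_0$ complete it. Then

$$\beta_l=\Gamma\eta_l,\qquad \Sigma_l=\Gamma\Omega_l\Gamma^T+\Gamma_0\Omega_{0,l}\Gamma_0^T. \tag{2}$$

The definition of the envelope allows the $\Omega_{0,l}$ to differ, whereas the likelihood of Park et al. (2017) takes them to be equal. We treat both cases, as **model C** (common $\Omega_0$) and **model D** (distinct $\Omega_{0,l}$). The matrices $\Omega_l$ need not commute.

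### 2.2 Formulation with Many Responses

The errors are independent and normal. We omit intercepts, since centering only removes one row from each group, and we standardize the fixed designs so that $X_l^TX_l=n_lI_p$. As $r\to\infty$ we assume the following.

* **(A1)** $L$, $p$, $u$, $\eta_l$ and $\Omega_l\succ0$ are fixed, and $n_l/n\to f_l>0$.
* **(A2)** $r/n\to c>0$. In model C, $c<1$. In model D, $c_l=c/f_l<1$ for every $l$.
* **(A3)** The eigenvalues of $\Omega_{0,l}$ are nonrandom and lie in a fixed compact subset of $(0,\infty)$. Their empirical distribution converges to $H_l$, written $H$ in model C.
* **(A4)** $(\Gamma,\Gamma_0)$ and the eigenvector matrices of $\Omega_0$ (model C) or $\Omega_{0,1},\dots,\Omega_{0,L}$ (model D) are independent and Haar distributed.

The risk of an estimator, averaged over the data and the orientations, is

$$\mathcal R(\tilde\beta)=\mathbb E\sum_lf_l\|\tilde\beta_l-\beta_l\|^2 .$$

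Put $\bar\Omega=\sum_lf_l\Omega_l$ and $\Delta=\sum_lf_l\eta_l\eta_l^T$.

An orthogonal transformation reduces group $l$ to two independent parts. One is the least squares estimator $\hat\beta_l=\beta_l+N_l$, where $N_l$ has independent $N(0,\Sigma_l/n_l)$ columns. The other consists of $n_l-p$ independent $N(0,\Sigma_l)$ residual rows.

### 2.3 Estimation Procedure

The envelope is spanned by the columns of all products $\Sigma_{l_1}\cdots\Sigma_{l_j}\beta_l$. The estimator uses a sample version of this space. Choose a depth $d$ and a number $\delta>0$.

1. Let $N_l'$ be $n_l^{-1/2}$ times the transpose of the first $p$ residual rows. Let $S_l$ be the sample second moment matrix of the remaining rows.
2. Put $\hat\beta_l^{(1)}=\hat\beta_l+\delta N_l'$ and $\hat\beta_l^{(2)}=\hat\beta_l-\delta^{-1}N_l'$. Given the parameters, these are independent. This is the randomized split of Rasines and Young (2023).
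3. Let $\mathcal K$ be the span of the columns of all $S_{l_1}\cdots S_{l_j}\hat\beta^{(1)}_l$ with $0\le j\le d$.
4. Return the orthogonal projection $\hat\beta_l^{\mathcal K}=P_{\mathcal K}\hat\beta_l^{(2)}$.

We require

$$d\to\infty,\qquad\delta\to0,\qquad (L+1)^d=o(n\delta^2). \tag{3}$$

For example, take $d=\lfloor\log n/\{3\log(L+1)\}\rfloor$ and $\delta=n^{-1/6}$. The procedure takes polynomially many arithmetic operations. It does not use $u$, the spectra, or the choice between models C and D.

## 3. Theoretical Properties

Given $c\in(0,1)$ and $H$, let $m(z)$ be the solution in the upper half-plane of

$$z=-\frac1m+c\int\frac{t\,dH(t)}{1+tm},\qquad \operatorname{Im}z>0 .$$

The limiting sample eigenvalue distribution $\mu$ satisfies $m(z)=-(1-c)/z+c\int(\lambda-z)^{-1}d\mu(\lambda)$ (Silverstein, 1995). It has compact support in $(0,\infty)$. The function $m$ extends continuously to $(0,\infty)$, where it does not vanish, and $\mu$ has density $\operatorname{Im}m/(c\pi)$ (Silverstein and Choi, 1995). Define

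$$h_1(\lambda)=2\lambda\operatorname{Re}m(\lambda),\qquad h_2(\lambda)=\lambda|m(\lambda)|^2,$$

$$a(\lambda)=c^{-1}\{\lambda\bar\Omega^{-1}+h_1(\lambda)I_u+h_2(\lambda)(\bar\Omega+\Delta)\}. \tag{4}$$

Outside a sufficiently large compact subinterval of $(0,\infty)$, we continue $h_1$ and $h_2$ as constants. In model D, $\mu_l$ and $a_l$ are defined in the same way from $(c_l,H_l,\Omega_l,\eta_l\eta_l^T)$.

The risk is expressed through $K$ random $u\times u$ matrices $A_1,\dots,A_K$.

* In model D, $K=L$ and $A_l=a_l(\lambda)$ with $\lambda\sim\mu_l$.
* In model C, $K=2$. The matrix $A_1$ equals $\bar\Omega^{1/2}\Omega_l^{-1}\bar\Omega^{1/2}$ with probability $f_l$. With probability $c$, $A_2=(c/\lambda)\bar\Omega^{1/2}a(\lambda)\bar\Omega^{1/2}$ with $\lambda\sim\mu$. Otherwise $A_2=\infty$, with inverse zero.

Let $F_j(B)=\{\mathbb E(A_j+B)^{-1}\}^{-1}-B-I_u$ for $B\succeq0$. Appendix C shows that the system

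$$B_j=\sum_{i\ne j}F_i(B_i),\qquad B_j\succeq0,\qquad j=1,\dots,K, \tag{5}$$

has a largest solution, which can be found by iteration. With this solution, set

$$V=\begin{cases}\displaystyle\int\{a_l(\lambda)+B_l\}^{-1}d\mu_l(\lambda)\quad\text{for any }l,&\text{model D},\\[2mm]\displaystyle\int\{a(\lambda)+c^{-1}\lambda\,\bar\Omega^{-1/2}B_2\bar\Omega^{-1/2}\}^{-1}d\mu(\lambda),&\text{model C}.\end{cases} \tag{6}$$

**THEOREM 1:** *Assume (A1)–(A4) in model C or D, and let $R=\operatorname{tr}(V\Delta)$.*

*(i) $\inf_{\tilde\beta}\mathcal R(\tilde\beta)\to R$. The infimum is over all estimators, including those that know $u$, $\eta_l$, $\Omega_l$ and the immaterial eigenvalues.*

*(ii) Under (3), $\mathcal R(\hat\beta^{\mathcal K})\to R$.*

*(iii) In model C, $R$ is also the limit of the minimax risk over $(\Gamma,\Gamma_0)\in O(r)$.*

Theorem 1 places no restriction on the form or cost of a competing estimator. It also shows that adapting to the unknown parameters costs nothing to first order.

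The next result identifies the optimal rule. In model C, let $S$ be the pooled residual covariance, and put

$$T_0=\frac1c\Big\{\sum_lf_lS_l\otimes\Omega_l^{-1}+h_1(S)\otimes I+h_2(S)\otimes\bar\Omega\Big\},$$

$$T_1=\frac1ch_2(S)\otimes\Delta,\qquad b=\frac1ch_2(S)\sum_lf_l\hat\beta_l\eta_l^T .$$

In model D, compute $T_{0,l}$, $T_{1,l}$ and $b_l$ from group $l$ as if it were the only group. Then put $T_0=I+\sum_l(T_{0,l}-I)$, $T_1=\sum_lT_{1,l}$ and $b=\sum_lb_l$.

**PROPOSITION 2:** *Assume (A1)–(A4), and let $\hat\Gamma_\varepsilon=(T_0^++T_1+\varepsilon I)^{-1}b$. The rule $\tilde\beta_l=\hat\Gamma_\varepsilon\eta_l$ has risk $R+O(\sqrt\varepsilon)+o(1)$, where $o(1)$ refers to $r\to\infty$ with $\varepsilon$ fixed.*

Thus the optimal rule solves one linear system. Formally setting $c=0$ gives $h_1=-2$ and $h_2=1/\lambda$. In model C, $c(T_0+T_1)$ then takes the form of the information matrix $\mathbf T$ in Proposition 2 of Park et al. (2017). The functions $h_1,h_2$ supply its high-dimensional correction.

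We now turn to weak associations. Replace each $\eta_l$ by $t\eta_l$ and let $R(t)$ be the optimal risk. The zero estimator has risk $t^2\operatorname{tr}\Delta$. The difficult case is the following.

* **(A5)** In model C, $c\int x^2(x-\omega)^{-2}dH(x)>1$ for every eigenvalue $\omega$ of $\bar\Omega$. In model D, the same holds with $(c_l,H_l,\Omega_l)$ for every $l$. The integral may be infinite.

This places the material eigenvalues below the transition of Baik, Ben Arous and Péché (2005). It holds whenever the immaterial spectrum has a density bounded below near them. Under (A5), every eigenvector of $S$ in model C, or of any $S_l$ in model D, is asymptotically orthogonal to the envelope.

Let $\phi_j=A_j^{-1}$, evaluated at $\eta_1=\dots=\eta_L=0$, and put $\mathcal C_j(B)=\mathbb E(\phi_jB\phi_j)-B$. Let $\varrho$ be the spectral radius of the following linear map on $K$-tuples of symmetric matrices:

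$$\mathcal L(B)_j=\sum_{i\ne j}\mathcal C_i(B_i).$$

**THEOREM 3:** *Assume (A1)–(A5), with $\operatorname{span}(\Gamma)$ equal to the groupwise envelope. The limit*

$$\kappa=\lim_{t\downarrow0}\frac{R(t)}{t^2\operatorname{tr}\Delta}$$

*exists and equals $\operatorname{tr}(V_0\Delta)/\operatorname{tr}\Delta$, where $V_0$ is (6) at zero signal. If $\varrho<1$, then $\kappa=1$. If $\varrho>1$, then $\kappa<1$.*

**COROLLARY 4:** *In Theorem 3, let $u=1$ and $\chi_j=\operatorname{var}(\phi_j)$. Then $\kappa<1$ if*

$$\sum_{j=1}^K\frac{\chi_j}{1+\chi_j}>1, \tag{7}$$

*and $\kappa=1$ if the sum is less than one. In model C, (7) reads $\chi_1\chi_2>1$.*

For a single group satisfying (A5), $\varrho=0$. Separate analyses of such groups therefore have relative risk tending to one, whatever estimator is used. Above the threshold, the pooled estimator recovers the fraction $1-\kappa$ of the signal however weak it is.

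## 4. Examples

Take $u=1$, write $\omega_l=\Omega_l$, and let

$$\varphi(\lambda)=\frac{c\,\omega}{\lambda|1+\omega m(\lambda)|^2}.$$

This is the Ledoit–Péché profile of an eigenvector with eigenvalue $\omega$.

**Distinct immaterial covariances.** Here $1+\chi_l=\int\varphi_l^2d\mu_l$. If $H_l$ is the point mass at one, integration against the Marchenko–Pastur density gives $\chi_l/(1+\chi_l)=(\omega_l-1)^2/c_l$. Condition (7) then adds up the usual squared spike strengths.

For other spectra no spike is needed. Let every $H_l$ be uniform on $[1,2]$ and let every $\omega_l=3/2$. Then (A5) always holds. As $c_l\to0$, the measure $\varphi_l\mu_l$ concentrates at $3/2$ while $\mu_l\to H_l$, so $\chi_l\to\infty$. Two groups therefore cross the threshold at a positive ratio $r/n$. They do so only because they share an eigenvector, which lies at the center of both spectra.

**Common immaterial covariance.** With $\varphi$ evaluated at $\bar\omega=\sum_lf_l\omega_l$,

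$$\chi_1=\sum_lf_l\frac{\omega_l^2}{\bar\omega^2}-1,\qquad \chi_2=\frac1{c\bar\omega^2}\int\lambda^2\varphi^2d\mu-1 .$$

The first factor measures heteroscedasticity, and the second measures what the reducing condition contributes. Since $\int\lambda\varphi\,d\mu=\bar\omega$, we have $\chi_2\ge(1-c)/c$. Hence $\chi_1>c/(1-c)$ suffices for every spectrum satisfying (A5).

## 5. Conclusion

With proportionally many responses, the optimal risk in the groupwise envelope model is determined by the finite-dimensional system (5), and a Krylov projection attains it. Under (A5), pooling can make an arbitrarily weak association estimable when no group alone can.

The results are asymptotic and assume normal errors and fixed $p$, $u$ and $L$. In model D they average over independent orientations. Theorem 3 lets $r\to\infty$ before $t\to0$ and does not cover $\varrho=1$. Allowing $p$ to grow with $n$ would be the most useful next step for genetic applications.

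## References

Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* **33**, 1643–1697.

Barbier, J., Camilli, F., Mondelli, M., and Sáenz, M. (2022). Bayes-optimal limits in structured PCA, and how to reach them. arXiv:2210.01237.

Belinschi, S. T., Mai, T., and Speicher, R. (2017). Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. *Journal für die reine und angewandte Mathematik* **732**, 21–53.

Berman, A. and Plemmons, R. J. (1994). *Nonnegative Matrices in the Mathematical Sciences*. Philadelphia: SIAM.

Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics* **264**, 773–795.

Cook, R. D., Helland, I. S., and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society, Series B* **75**, 851–877.

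Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica* **20**, 927–1010.

Kwon, O.-R. and Zou, H. (2023). Enhanced response envelope via envelope regularization. arXiv:2301.04625.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields* **151**, 233–264.

Monasson, R. and Villamaina, D. (2015). Estimating the principal components of correlation matrices from all their empirical eigenvectors. arXiv:1503.00287.

Osumi, S., Okazaki, A., and Kawano, S. (2026). Groupwise predictor envelope models for multivariate linear regression. arXiv:2608.24371.

Park, Y., Su, Z., and Zhu, H. (2017). Groupwise envelope models for imaging genetic analysis. *Biometrics* **73**, 1243–1253.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* **110**, 597–614.

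Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *Journal of Multivariate Analysis* **55**, 331–339.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis* **54**, 295–309.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* **9**, 1135–1151.

Yang, X., Sen, S., and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

Zhang, Y. and Mondelli, M. (2024). Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. arXiv:2405.13912.

## APPENDIX

We allow any numbers $k_l$ of residual rows with $k_l/n_l\to1$. This covers both the full data and the data left after step 1 of the estimator. Put $k=\sum_lk_l$ and $S=\sum_lk_lS_l/k$.

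The norms $\|S_l\|_{\rm op}$ and $\|\hat\beta_l\|$ have bounded moments of every order, and they are bounded by a constant with probability tending to one. The limits in probability below therefore also hold in every $L^q$. We write $X\approx X'$ when $\mathbb E\|X-X'\|^2\to0$.

We use two published facts in addition to those in Section 3.

* Independent orthogonally invariant matrices with bounded norms and convergent spectra, together with a bounded deterministic family having a joint limit distribution, are asymptotically free (Collins and Śniady, 2006).
* For the sample covariance $S$ of a population covariance $\Sigma$ as in (A3), with ratio $c<1$, we have $r^{-1}\operatorname{tr}\{\Sigma g(S)\}\to\int g/h_2\,d\mu$ for continuous $g$ (Ledoit and Péché, 2011, Theorem 4).

### A: Limits of quadratic forms

This section concerns model C, which includes the case of one group. Let $a^0$ denote (4) with $\Delta=0$.

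**LEMMA A.** *Let $g$ be continuous with at most polynomial growth.*

*(i) $\Gamma^Tg(S)\Gamma\to\int g\,d\nu$. Here $\nu$ is a matrix-valued measure with compact support in $(0,\infty)$ and Stieltjes transform $-z^{-1}\{I+m(z)\bar\Omega\}^{-1}$, and*

$$a^0(\lambda)\,d\nu(\lambda)=I_u\,d\mu(\lambda). \tag{A.1}$$

*(ii) For polynomial $g$, $\ \sum_lf_l\Omega_l^{-1}\Gamma^TS_lg(S)\Gamma\to\bar\Omega^{-1}\int\lambda g\,d\nu$.*

*(iii) $N_l^Tg(S)N_j\to1\{l=j\}(c/f_l)\int g/h_2\,d\mu\cdot I_p$. Also $N_l^TX\to0$ for any $r\times u$ matrix $X$ with bounded moments that depends only on $\Gamma$ and the residual rows.*

*Proof.* Let subscripts 1 and 0 denote blocks relative to $\Gamma$ and $\Gamma_0$. Given the immaterial residuals, $S_{l,10}g(S_{00})S_{01}$ is a Gaussian quadratic form. Its mean is $\Omega_l\operatorname{tr}\{g(S_{00})S_{l,00}\}/k$ and its variance is $O_P(1/r)$. The stacked immaterial residual matrix is invariant under left rotations, so $r^{-1}\operatorname{tr}\{g(S_{00})S_{l,00}\}\to\int\lambda g\,d\mu$. Hence

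$$S_{l,11}\to\Omega_l,\qquad S_{l,10}g(S_{00})S_{01}\to c\,\Omega_l\int\lambda g\,d\mu. \tag{A.2}$$

Since $c\int\lambda(\lambda-z)^{-1}d\mu=1+zm(z)$, the Schur complement formula gives

$$\Gamma^T(S-z)^{-1}\Gamma\to\{\bar\Omega-z-(1+zm)\bar\Omega\}^{-1}=-z^{-1}(I+m\bar\Omega)^{-1}.$$

The limit is analytic near zero and near infinity, so $\nu$ has compact support in $(0,\infty)$.

For an eigenvalue $\omega$ of $\bar\Omega$, put $w=z\{1+\omega m(z)\}$. As $z=\lambda+iy$ approaches the real axis,

$$|1+\omega m(z)|^2\operatorname{Im}(-1/w)=\operatorname{Im}w/|z|^2\to\omega\operatorname{Im}m(\lambda)/\lambda,$$

uniformly on compact subsets of $(0,\infty)$. The corresponding eigenvalue of $a^0$ is $\lambda|1+\omega m|^2/(c\omega)$. Stieltjes inversion now gives (A.1).

For (ii), induction on the degree and (A.2) give $g(S)\Gamma\approx\Gamma C+\sum_j\Gamma_0S_{00}^jS_{01}C_j$ for constant matrices $C,C_j$. By (A.2) again, $\Gamma^TS_lg(S)\Gamma\to\Omega_lJ_g$ with $J_g$ independent of $l$. Averaging over $l$ gives $\bar\Omega J_g=\int\lambda g\,d\nu$.

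Part (iii) follows from the independence of the $N_l$ and the residuals, concentration of Gaussian quadratic forms, and the Ledoit–Péché limit. The material block has bounded rank and does not affect normalized traces. ∎

By (A.1), $\varphi=(a^0)^{-1}$ exists $\mu$-almost everywhere and $\varphi\,d\mu\preceq d\nu$. Therefore

$$\int\varphi\,d\mu\preceq I,\qquad\int\lambda\varphi\,d\mu\preceq\bar\Omega. \tag{A.3}$$

### B: Linearization of the score

Let $p(\cdot\mid\Gamma)$ be the density of the data with the immaterial orientations integrated out. Put $Q=I-\Gamma\Gamma^T$ and

$$\sigma=r^{-1}Q\nabla_\Gamma\log p(\text{data}\mid\Gamma),\qquad\xi=\Gamma-\sigma .$$

The first lemma is an integration by parts in the manner of Stein (1981).

**LEMMA B1.** *Let $\Phi=G+M\Gamma$, where the matrix $G$ and the linear operator $M$ on $\mathbb R^{r\times u}$ depend only on the data. Then*

$$\mathbb E\{\langle\xi,\Phi\rangle\mid\text{data}\}=r^{-1}\operatorname{tr}M+O\{(\|G\|+\|M\|_{\rm op})/r\}.$$

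*Proof.* The field $Q\Phi$ is tangent to the Stiefel manifold. Its derivative in a direction $X$ is $-X\Gamma^T\Phi-\Gamma X^T\Phi+QMX$. Directions $X=\Gamma C$ with $C$ antisymmetric contribute nothing to the divergence. Directions $X=\Gamma_0C$ contribute

$$-(r-u)\langle\Gamma,\Phi\rangle+\operatorname{tr}M+O(\|M\|_{\rm op}).$$

The posterior density is smooth, positive and proportional to $p(\text{data}\mid\Gamma)$. Apply the divergence theorem to its product with $Q\Phi$, and divide by $r$. ∎

In model C, stack the residual rows and the rows of all $\sqrt{n_l}\hat\beta_l^T$ into a matrix $Y$ with $\tilde k$ rows. Put $Y_1=Y\Gamma$ and $Y_0=Y\Gamma_0$. The matrix $Y_1$ is independent of $(Y_0,\Omega_0)$. Let $\tilde S=Y_0^TY_0/\tilde k$ and $\Lambda=\mathbb E(\Omega_0^{-1}\mid Y_0)$.

**LEMMA B2.** *For every $\epsilon>0$ there is a polynomial $q$ such that*

$$\limsup r^{-2}\,\mathbb E\|\{\Lambda-q(\tilde S)\}Y_0^TY_1\|^2\le\epsilon .$$

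*Proof.* Work in an eigenbasis of $\tilde S$, with eigenvalues $\lambda_i$. Coordinate sign changes preserve the posterior of $\Omega_0$, so $\Lambda$ is diagonal. Its entries are bounded and satisfy

$$\Lambda_{ii}=-\frac2{\tilde k}\,\partial_i\Psi(\lambda),\qquad\Psi(\lambda)=\log\mathbb E_{\Omega_0}\exp\Big\{-\frac{\tilde k}2\sum_i\lambda_i(\Omega_0^{-1})_{ii}\Big\}.$$

The function $\Psi$ is symmetric and convex, so $(\partial_i\Psi-\partial_j\Psi)(\lambda_i-\lambda_j)\ge0$. Thus the $\Lambda_{ii}$ are monotone in the order of the $\lambda_i$.

For a polynomial $g$,

$$r^{-1}\sum_i\Lambda_{ii}g(\lambda_i)=\mathbb E[r^{-1}\operatorname{tr}\{\Omega_0^{-1}g(\tilde S)\}\mid Y_0].$$

This converges in $L^1$ to a constant, since a white Wishart matrix is asymptotically free from $\Omega_0$. The $\Lambda_{ii}$ are bounded and $\mu$ has no atoms, so the same is true when $g$ is the indicator of an interval.

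Partition the line into $J$ intervals of equal $\mu$-mass. The average of the $\Lambda_{ii}$ over each interval converges to a constant. By monotonicity, their oscillations on the intervals have bounded sum. The limiting mean squared distance from a deterministic step function is therefore $O(1/J)$. Approximating this step function in $L^2(\mu)$ by a polynomial $q$ makes

$$\limsup r^{-1}\mathbb E\operatorname{tr}[\{\Lambda-q(\tilde S)\}^2\tilde S]$$

arbitrarily small.

Finally, $\Lambda$ depends only on $\tilde S$, and left invariance gives $\mathbb E(Y_0^TY_1Y_1^TY_0\mid\tilde S,Y_1)=\|Y_1\|^2\tilde S$. Since $\mathbb E\|Y_1\|^2=O(r)$, the result follows. ∎

**LEMMA B3.** *In both models, $\xi\approx(T_0+T_1)\Gamma-b$. If only the residual rows are observed, the corresponding quantity $\xi_0$ satisfies $\xi_0\approx T_0\Gamma$.*

*Proof.* In model D, $\sigma$ is the sum of $L$ single-group scores. The definition of $T_0$ therefore reduces the claim to model C. The second assertion is the first with no predictor columns.

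Put $\mathcal D=\xi-\{(T_0+T_1)\Gamma-b\}$, and note that

$$(T_0+T_1)\Gamma-b=T_0\Gamma-c^{-1}h_2(S)\sum_lf_lN_l\eta_l^T. \tag{B.1}$$

Let $\mathcal W$ consist of finite sums of terms $g(S)\Gamma C$ and $g(S)N_lC$, with fixed polynomials $g$ and fixed matrices $C$. We show that $\mathcal D$ is both approximable by $\mathcal W$ and asymptotically orthogonal to it.

*Approximation.* Rotate $(\Gamma,\Gamma_0)$ with velocity $(\Gamma_0C,-\Gamma C^T)$, and differentiate the likelihood under the integral over $\Omega_0$. This gives

$$-r\sigma=\Gamma_0\Big\{\sum_lY_{0,l}^T(Y_{1,l}-\mathbb EY_{1,l})\Omega_l^{-1}-\Lambda Y_0^TY_1\Big\}, \tag{B.2}$$

where the subscript $l$ selects the rows of group $l$. After division by $r$, the first term equals

$$\sum_lQ\Big(\frac{k_l}rS_l+\frac{n_l}rN_lN_l^T\Big)\Gamma\Omega_l^{-1}\approx\frac1c\sum_lf_lS_l\Gamma\Omega_l^{-1}-\frac1c\Gamma .$$

The terms involving the individual $S_l$ therefore cancel in $\mathcal D$.

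In the second term of (B.2), Lemma B2 lets us replace $\Lambda$ by $q(\tilde S)$ with arbitrarily small limiting error. The result is a polynomial in $S$, $\Gamma\Gamma^T$ and the $\hat\beta_l\hat\beta_l^T$, applied to $\Gamma$. Substitute $\hat\beta_l=\Gamma\eta_l+N_l$ and expand. Each term is $S^j\Gamma$ or $S^jN_l$, multiplied on the right by constants and by matrices of the forms $\Gamma^TS^i\Gamma$, $\Gamma^TS^iN_{l}$, $N_l^TS^iN_{l'}$ or their transposes. These matrices converge to constants by Lemma A.

The remaining terms of $\mathcal D$ involve $\Gamma$, $h_1(S)\Gamma$, $h_2(S)\Gamma$ and $h_2(S)N_l$, and are handled by uniform polynomial approximation. Thus, for each $\epsilon>0$, some $\Phi\in\mathcal W$ satisfies $\limsup\mathbb E\|\mathcal D-\Phi\|^2\le\epsilon$.

*Orthogonality.* For $\Phi=g(S)\Gamma C$, Lemma B1 gives $\mathbb E\langle\xi,\Phi\rangle\to\operatorname{tr}C\int g\,d\mu$. By Lemma A and (A.1), the inner product of (B.1) with $\Phi$ converges to

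$$\operatorname{tr}\Big(\int g\,a^0d\nu\;C\Big)=\operatorname{tr}C\int g\,d\mu .$$

For $\Phi=g(S)N_lC=g(S)\hat\beta_lC-g(S)\Gamma\eta_lC$, Lemma B1 gives the limit $-\operatorname{tr}(\eta_lC)\int g\,d\mu$. By Lemma A(iii), the inner product of (B.1) with $\Phi$ has the same limit.

Hence $\mathbb E\langle\mathcal D,\Phi\rangle\to0$ for every $\Phi\in\mathcal W$. It follows that $\limsup\mathbb E\|\mathcal D\|^2\le\limsup\mathbb E\|\mathcal D-\Phi\|^2\le\epsilon$. ∎

### C: Evaluation of the limiting trace

Since $a\succeq a^0$, (A.3) gives $\mathbb EA_j^{-1}\preceq I$ in both models. Quadratic minimization gives

$$x^TF_j(B)x=\min_{\mathbb Ey=x}\mathbb E\{y^TA_jy+(y-x)^TB(y-x)\}-\|x\|^2, \tag{C.1}$$

where the random vector $y$ vanishes on $\{A_j=\infty\}$. Thus $F_j$ is positive semidefinite, increasing and concave in $B$, and increasing in $A_j$. When $A_j$ is bounded, taking $y=x$ gives $F_j\preceq\mathbb EA_j-I$.

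Call a tuple a subsolution if (5) holds with $\preceq$ in place of equality. The preceding bound controls all subsolutions. In model C it first bounds $B_2$, and then $B_1\preceq F_2(B_2)$ bounds $B_1$. Iteration from these upper bounds decreases to a solution that dominates every subsolution. Here monotone convergence shows that $F_j$ is continuous along decreasing sequences. For the same reason, if the $A_j$ decrease to limits with $\mathbb EA_j^{-1}\preceq I$, the largest solutions decrease to the largest solution of the limiting system.

The next lemma is a form of free subordination at a real argument; compare Belinschi, Mai and Speicher (2017). We give the standard Schur complement argument because it identifies the relevant solution. In a von Neumann algebra with faithful tracial state $\tau$, write $E_u=\mathrm{id}\otimes\tau$ on $u\times u$ matrices over the algebra. Define $F_j$ with $E_u$ in place of $\mathbb E$.

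**LEMMA C1.** *Let $A_j$ be positive invertible $u\times u$ matrices over free subalgebras $\mathcal A_j$, with $E_uA_j^{-1}\preceq I$. Suppose that $A=I+\sum_j(A_j-I)$ is positive and invertible. If $(B_j)$ is the largest solution of (5), then for every $y\in\mathcal A_j$,*

$$E_u(yA^{-1})=E_u\{y(A_j+B_j)^{-1}\}.$$

*Proof.* Decompose $L^2(\mathcal A_j)=\mathbb C\oplus\mathcal H_j$, and write

$$A_j=\begin{pmatrix}E_uA_j&v_j^*\\v_j&A_j^\circ\end{pmatrix},\qquad F_j(B)=E_uA_j-I-v_j^*(A_j^\circ+B)^{-1}v_j .$$

The free product space is the sum of $\mathbb C$ and the word spaces $\mathcal H_{j_1}\otimes\dots\otimes\mathcal H_{j_s}$ with adjacent indices distinct. The operator $A_j$ acts by the displayed matrix on $(\mathbb C\oplus\mathcal H_j)\otimes w$, for every word $w$ not beginning with $j$.

Compress $A$ to words of length at most $N$, and eliminate words by Schur complements, longest first. The pivot on words of length $N-s$ beginning with $j$ is $A_j^\circ+B_j^{(s)}$, where

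$$B_j^{(0)}=\sum_{i\ne j}(E_uA_i-I),\qquad B_j^{(s+1)}=\sum_{i\ne j}F_i(B_i^{(s)}).$$

This sequence decreases to $(B_j)$. Eliminating everything except $\mathbb C\oplus\mathcal H_j$ leaves $A_j+\operatorname{diag}(B_j^{(N)},B_j^{(N-1)})$, which converges to $A_j+B_j$. Since $A$ is positive and invertible, the inverses of its compressions converge strongly to $A^{-1}$. The compression of $A^{-1}$ to $\mathbb C^u\otimes L^2(\mathcal A_j)$ is therefore $(A_j+B_j)^{-1}$. ∎

**LEMMA C2.** *Put $J_\varepsilon=(T_0^++T_1+\varepsilon I)^{-1}$ and $D=I\otimes\Delta$. Then $T_0^-\Gamma\approx0$, and*

$$\lim_{\varepsilon\downarrow0}\lim_{r\to\infty}r^{-1}\mathbb E\operatorname{tr}(DJ_\varepsilon)=\operatorname{tr}(V\Delta).$$

*Proof.* The operator $T_0^-$ is uniformly bounded and depends only on the residuals. Apply Lemmas B1 and B3 to the residuals alone, with $M=T_0^-$. This gives

$$-\mathbb E\|T_0^-\Gamma\|^2=r^{-1}\mathbb E\operatorname{tr}T_0^-+o(1).$$

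The two displayed terms have opposite signs, so both tend to zero.

In normalized traces we may discard the material coordinates. As described below, the $S_l$ then have a joint tracial limit. Let $\mathbf t_0,\mathbf t_1$ be the limits of $T_0,T_1$. We have just shown that $\mathbf t_0\succeq0$. The inner limit is thus $\operatorname{tr}(V_\varepsilon\Delta)$, with $V_\varepsilon=E_u(\mathbf t_0+\mathbf t_1+\varepsilon)^{-1}$.

*Model D.* The matrices $S_{l,00}$ are independent and orthogonally invariant, so their limits $s_l$ are free. Lemma C1, applied to $a_l(s_l)+\varepsilon/L$, shows that $V_\varepsilon$ is (6) with $a_l$ replaced by $a_l+\varepsilon/L$.

*Model C.* Write the stacked immaterial residuals as $\sqrt k\,US_{00}^{1/2}$, where $U^TU=I$. The $k\times k$ matrix $US_{00}U^T$ is orthogonally invariant. It is therefore asymptotically free from the projections $e_l$ onto the rows of the groups. Let $s$ be its limit and $e$ its support projection, which has trace $c$. Set

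$$A_1=\sum_le_l\otimes\bar\Omega^{1/2}\Omega_l^{-1}\bar\Omega^{1/2},\qquad A_2^{(M)}=c\,s^{-1}e\,\bar\Omega^{1/2}\{a(s)+\varepsilon\}\bar\Omega^{1/2}+M(1-e).$$

On the range of $e$, the definitions give

$$\mathbf t_0+\mathbf t_1+\varepsilon=c^{-1}s^{1/2}\bar\Omega^{-1/2}\,e(A_1+A_2^{(M)}-I)e\,\bar\Omega^{-1/2}s^{1/2}.$$

Hence $A_1+A_2^{(M)}-I$ is positive and invertible for large $M$. As $M\to\infty$, its inverse converges to the inverse of its compression to $e$. By (A.3) and $\varepsilon>0$, we also have $E_u(A_2^{(M)})^{-1}\prec I$ for large $M$. Lemma C1 with $y=s^{-1}e$ gives

$$V_\varepsilon=\lim_{M\to\infty}\int\{a(\lambda)+\varepsilon+c^{-1}\lambda\bar\Omega^{-1/2}B_2^{(M)}\bar\Omega^{-1/2}\}^{-1}d\mu .$$

The solutions $B^{(M)}$ increase to a solution of the system with $M=\infty$. That system has only one solution. Indeed, $\Theta=F_2\circ F_1$ is increasing and concave, with $\Theta(0)\succ0$. Given fixed points $B,B'$, let $\theta\le1$ be maximal with $B\succeq\theta B'$. Then $B\succeq\Theta(\theta B')\succeq\theta B'+(1-\theta)\Theta(0)$, which forces $\theta=1$. By symmetry, $B=B'$. Thus $V_\varepsilon$ is (6) with $a$ replaced by $a+\varepsilon$.

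In both models, monotone convergence gives $V_\varepsilon\uparrow V$ as $\varepsilon\downarrow0$. ∎

### D: Proofs of theoretical results in Section 3

**Proof of Theorem 1 and Proposition 2.** Let $T=T_0^++T_1$ and $\bar\Gamma=\mathbb E(\Gamma\mid\text{data})$. The Bayes estimator of $\beta_l$ is $\bar\Gamma\eta_l$, and its risk is

$$R_r=\mathbb E\langle\Gamma-\bar\Gamma,D(\Gamma-\bar\Gamma)\rangle .$$

By Lemmas B3 and C2, $\xi\approx T\Gamma-b$. Lemma B1 with $M=0$ gives $\|\mathbb E(\xi\mid\text{data})\|=O(1/r)$, so $T\bar\Gamma\approx b$. Since $h_2$ is bounded below, $D\preceq CT$ for a constant $C$. Consequently,

$$\|\varepsilon D^{1/2}J_\varepsilon\|_{\rm op}^2\le C\varepsilon^2\|J_\varepsilon TJ_\varepsilon\|_{\rm op}\le C\varepsilon. \tag{D.1}$$

Apply Lemma B1 to $\Phi=J_\varepsilon D(\Gamma-\bar\Gamma)$. Since $\Gamma-\bar\Gamma$ has conditional mean zero,

$$r^{-1}\mathbb E\operatorname{tr}(DJ_\varepsilon)+o(1)=\mathbb E\langle T(\Gamma-\bar\Gamma),\Phi\rangle=R_r-\varepsilon\,\mathbb E\langle J_\varepsilon(\Gamma-\bar\Gamma),D(\Gamma-\bar\Gamma)\rangle .$$

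The last term is $O(\sqrt\varepsilon)$ by (D.1). Lemma C2 now gives $R_r\to R$, which proves (i).

Next, $\bar\Gamma-\hat\Gamma_\varepsilon=J_\varepsilon(T\bar\Gamma-b)+\varepsilon J_\varepsilon\bar\Gamma$. By (D.1), the excess risk $\mathbb E\|D^{1/2}(\bar\Gamma-\hat\Gamma_\varepsilon)\|^2$ is $O(\varepsilon)+o(1)$. This proves Proposition 2.

For (ii), apply Proposition 2 with $k_l=n_l-2p$. On any set where the $\|S_l\|_{\rm op}$ are bounded, $J_\varepsilon$ and the matrix functions in $b$ are uniform limits of noncommutative polynomials in $S_1,\dots,S_L$ with $u\times u$ coefficients. For each $\epsilon>0$, there is therefore a rule

$$\tilde\beta_l=\sum_{l',w}S_w\hat\beta_{l'}C_{l,l',w}$$

with limiting risk at most $R+\epsilon$. Here $S_w$ ranges over a fixed finite set of products of the $S_l$. Replacing $\hat\beta_{l'}$ by $\hat\beta^{(1)}_{l'}$ changes this rule by $O(\delta)$ in $L^2$. Its columns then lie in $\mathcal K$ once $d$ is large. Hence

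$$\limsup\mathbb E\sum_lf_l\|(I-P_{\mathcal K})\beta_l\|^2\le R .$$

Given the parameters, $\hat\beta_l^{(2)}$ is independent of $\mathcal K$, and $\dim\mathcal K\le pL(L+1)^d$. Therefore

$$\mathbb E\|P_{\mathcal K}(\hat\beta_l^{(2)}-\beta_l)\|^2=O\{(L+1)^d/(n\delta^2)\}\to0 .$$

Together with (i), this proves (ii).

For (iii), $O(r)$ acts transitively on the parameter set of model C, and $\hat\beta^{\mathcal K}$ is equivariant. Its risk is thus constant on that set. The minimax risk lies between this constant and the Bayes risk. ∎

**Proof of Theorem 3.** Taking imaginary parts in the equation for $m$ gives $c\int x^2|1+xm|^{-2}dH<|m|^{-2}$. If $1+\omega m(\lambda)=0$ for some $\lambda>0$, Fatou's lemma would give $c\int x^2(x-\omega)^{-2}dH\le1$, contrary to (A5).

Thus $a^0$ is bounded below on the supports of $\mu$ and $\nu$, and (A.1) gives $d\nu=\varphi\,d\mu$. In particular, $\nu$ has no atoms, which proves the claim about sample eigenvectors after (A5). At zero signal, every $\phi_j$ is bounded and $\mathbb E\phi_j=I$.

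As $t\downarrow0$, the $A_j$ decrease to their zero-signal values. By Appendix C, $V\uparrow V_0$, which gives the formula for $\kappa$. From now on the signal is zero, and $(B_j)$ is the largest solution of (5).

*The case $\varrho<1$.* We have $\mathcal C_j(B)=\mathbb E\{(\phi_j-I)B(\phi_j-I)\}$, so $\mathcal L$ preserves the positive semidefinite cone. Taking $y=\phi_jx$ in (C.1) gives $F_j(B)\preceq\mathcal C_j(B)$. Hence the solution satisfies $B\preceq\mathcal L^N(B)\to0$. Therefore $V_0=I$ and $\kappa=1$.

*The case $\varrho>1$.* Choose $\gamma>0$ with $A_j\succeq\gamma I$ for all $j$. In (C.1), write $y=\phi_jx+v$ with $\mathbb Ev=0$. For $0<\theta<1$,

$$\mathbb Ey^TA_jy\ge\|x\|^2+\gamma\,\mathbb E\|v\|^2,$$

$$\mathbb E(y-x)^TB(y-x)\ge(1-\theta)x^T\mathcal C_j(B)x-\theta^{-1}\|B\|_{\rm op}\mathbb E\|v\|^2 .$$

For small $B$, take $\theta=\|B\|_{\rm op}/\gamma$ to obtain $F_j(B)\succeq(1-\|B\|_{\rm op}/\gamma)\,\mathcal C_j(B)$.

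A linear map preserving a proper cone has an eigenvector in that cone for its spectral radius (Berman and Plemmons, 1994, Chapter 1). A small multiple of this eigenvector is a nonzero subsolution of (5). Thus $(B_j)\ne0$.

It remains to show that the resulting gain affects the directions of the coefficients. Let $\mathcal N=\ker(I-V_0)$. We prove that $\mathcal N$ is a proper subspace invariant under every $\Omega_l$, using two facts.

* For $\phi\succ0$ and $B\succeq0$, the kernel of $\phi-(\phi^{-1}+B)^{-1}$ is $\{x:B\phi x=0\}$.
* The moment $\int\lambda^j\varphi\,d\mu$ is a monic polynomial of degree $j$ in $\bar\Omega$. This follows by expanding the transform in Lemma A(i) at infinity.

In model D, these facts give, for each $l$,

$$\mathcal N=\{x:B_l\varphi_l(\lambda)x=0\ \ \mu_l\text{-a.e.}\}=\{x:B_l\Omega_l^jx=0\text{ for all }j\ge0\}.$$

This space is invariant under $\Omega_l$. It is proper because some $B_l\ne0$.

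In model C, the same argument shows that $\mathcal N$ is invariant under $\bar\Omega$ and equals $\{x:B_2\phi_2x=0\text{ a.s.}\}$. By (5),

$$\mathbb E(A_1+B_1)^{-1}=\mathbb E(A_2+B_2)^{-1}=(I+B_1+B_2)^{-1}.$$

Subtracting from $I$ and comparing kernels gives

$$\mathcal N=\{x:B_1\phi_1x=0\text{ a.s.}\}=\ker(B_1+B_2).$$

Since $A_2=\infty$ with probability $1-c$, (C.1) gives $B_1=F_2(B_2)\succeq(1-c)B_2$. Thus $\mathcal N=\ker B_1$ is proper. It is invariant under every value $\bar\Omega^{-1/2}\Omega_l\bar\Omega^{-1/2}$ of $\phi_1$, and hence under every $\Omega_l$.

If $\kappa=1$, all columns of the $\eta_l$ lie in $\mathcal N$. Then $\Gamma\mathcal N$ is a smaller common reducing subspace containing the coefficients, which contradicts the definition of the envelope. Hence $\kappa<1$. ∎

**Proof of Corollary 4.** For $u=1$, $\mathcal C_j$ is multiplication by $\chi_j$. If at most one $\chi_j$ is nonzero, then $\varrho=0$ and the sum in (7) is less than one. Otherwise, let $\varrho'>0$ solve $\sum_j\chi_j/(\varrho'+\chi_j)=1$. The positive vector with entries $(\varrho'+\chi_j)^{-1}$ is an eigenvector of $\mathcal L$ with eigenvalue $\varrho'$, so $\varrho=\varrho'$. The sum is strictly decreasing in $\varrho'$, and the result follows from Theorem 3. ∎
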